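\documentclass[10pt]{amsart}
\usepackage{geometry,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bz{\mathbf{z}}
\def\br{\mathbf{r}}\def\bs{\mathbf{s}}\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}\def\bq{\mathbf{q}}\def\bc{\mathbf{c}}
\def\bd{\mathbf{d}}\def\bbg{\mathbf{g}}
\def\bU{\mathbf{U}}\def\bV{\mathbf{V}}\def\bY{\mathbf{Y}}
\def\brho{\boldsymbol{\rho}}
\def\R{\mathbb{R}}\def\bcero{\mathbf{0}}\def\buno{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title[Sharp convergence of a fixed point method]{Sharp convergence of a fixed point method for constrained convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

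\begin{abstract}
Pedregal proposed a fixed point iteration on the multipliers of a convex program, and stated that it converges for smooth, well-balanced problems. We remove both hypotheses for strictly convex costs, and show that uniqueness of the minimizer can replace strict convexity under Slater's condition or for semialgebraic data. In these two cases the values converge at the rate $1/j$, in the second even when no multiplier exists. With $m$ constraints and Slater's condition, the limiting distance from the iterates to a bounded solution set is at most $m+2\sqrt m$ times its diameter. No factor below $m-2$ is valid, even for smooth, well-balanced problems.
\end{abstract}

\maketitle

{\bf Key Words.} Exponential multiplier method, last iterate, constraint qualifications.

\vspace{10pt} {\bf AMS(MOS) subject classifications.} 65K05, 90C25.

\section{Introduction}
We study the mathematical program
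\begin{equation}\label{prob}
\hbox{Minimize in }\bx\in\R^N:\quad f(\bx)\quad\hbox{subject to}\quad \bbg(\bx)\le\bcero,
\end{equation}
where $f$ and the components $g_1,\dots,g_m$ of $\bbg$ are finite convex functions on $\R^N$, not necessarily differentiable. Pedregal \cite{P} attached to it the master function
$$
L(\bx,\by)=f(\bx)+\sum_{k=1}^m e^{y^{(k)}g_k(\bx)}
$$
and the following algorithm, which we run without a stopping test.
\begin{enumerate}
\item Choose $\by_0>\bcero$. (Inequalities between vectors are componentwise.)
\item For $j\ge1$, let $\bx_j$ be any minimizer of $L(\cdot,\by_{j-1})$, and put
\begin{equation}\label{alg}
r_j^{(k)}=y_{j-1}^{(k)}g_k(\bx_j),\qquad y_j^{(k)}=y_{j-1}^{(k)}e^{r_j^{(k)}},\qquad k=1,\dots,m.
\end{equation}
\end{enumerate}
The problem is called \emph{well-balanced} if $L(\cdot,\by)$ has a feasible minimizer whenever all the components of $\by$ are large enough. The main theorem of \cite{P} asserts that the algorithm converges to a minimizer of \eqref{prob} if the data are smooth and convex, $L$ is coercive in $\bx$, and the problem is well-balanced. It gives no rate, and, as noted there, it excludes equality constraints. Its proof starts by perturbing $f$ into a strictly convex function. We will see that this step loses generality, and that the assertion is false as it stands. For strictly convex costs, on the other hand, all the other hypotheses except convexity can be removed.

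Let $f^*$ be the optimal value and $S$ the set of minimizers. Put
\begin{gather*}
S_\epsilon=\{\bx: f(\bx)\le f^*+\epsilon,\ \bbg(\bx)\le\epsilon\buno\},\qquad \ell(\bx,\by)=f(\bx)+\by\cdot\bbg(\bx),\\
h(\by)=f^*-\inf_\bx\ell(\bx,\by)\in[0,\infty]\quad(\by\ge\bcero).
\end{gather*}
We measure progress by the duality gap $h_j=h(\by_j)$ and by the Euclidean norm $\tau_j=|\br_j|$ of the complementarity residual. Three conditions will be considered.
\begin{itemize}
\item[(S)] Some feasible point satisfies every non-affine constraint strictly.
\item[(A)] The functions $f$ and $g_k$ are semialgebraic.
\item[(M)] There is a multiplier, that is, a vector $\bz\ge\bcero$ with $h(\bz)=0$.
\end{itemize}
Slater's condition (S) allows affine equalities, written as pairs of inequalities. Condition (A) allows problems with no multiplier, such as minimizing $x$ subject to $x^2\le0$. Well-balanced problems satisfy (M), by Proposition \ref{wb} below.

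\begin{theorem}\label{main}
Suppose that the convex program \eqref{prob} has a unique minimizer $\bx^*$, and that one of the following holds:
\begin{enumerate}
\item $f$ is strictly convex;
\item condition {\rm(S)};
\item condition {\rm(A)};
\item condition {\rm(M)}, with $f$ and the $g_k$ real analytic.
\end{enumerate}
Then the algorithm is well defined, and $\bx_j\to\bx^*$ for every $\by_0>\bcero$.
\end{theorem}

This comes from a quantitative result, which only requires $S$ to be nonempty and bounded. For a feasible problem, that is equivalent to the coercivity of $L$. From now on, $C$ denotes constants independent of the iteration index.

\begin{theorem}\label{rates}
Suppose that $S$ is nonempty and bounded. Then the algorithm is well defined, and each run has the following properties, where $\epsilon_j=C(\log j)/j$ and $j\ge2$.
\begin{enumerate}
\item With no further hypothesis, $h_j\downarrow0$, $\tau_j\to0$ and $f(\bx_j)\to f^*$. The averages $\overline\bx_j$ defined in \eqref{avg} lie in $S_{\epsilon_j}$, and $\dist(\overline\bx_j,S)\to0$.
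\item Under {\rm(S)}, $f(\bx_j)-f^*=O(1/j)$, and
\begin{gather*}
\limsup_{j\to\infty} jh_j\le m,\qquad \limsup_{j\to\infty} j\tau_j\le m+2\sqrt m,\\
\dist(\bx_j,S_{\epsilon_j})\le\big(m+2\sqrt m+o(1)\big)\diam S_{\epsilon_j}.
\end{gather*}
In particular,
\begin{equation}\label{diam}
\limsup_{j\to\infty}\dist(\bx_j,S)\le(m+2\sqrt m)\diam S.
\end{equation}
\item Under {\rm(A)}, the same holds with $m$ and $m+2\sqrt m$ replaced by constants depending on the problem.
\item Under {\rm(M)}, the quantities $h_j$, $\tau_j$ and $f(\bx_j)-f^*$ are $O((\log j)/j)$, and $\dist(\bx_j,S_{\epsilon_j})\le C\log j\,\diam S_{\epsilon_j}$.
\end{enumerate}
\end{theorem}

The constant $m$ in the bound on $h_j$ is attained. The factor in \eqref{diam} is optimal to leading order, and it cannot be replaced by zero once there are two constraints.

\begin{theorem}\label{sharp}
Let $m\ge2$ and $0<\kappa<\max\{m-2,1/3\}$. There is a convex, coercive, Lipschitz function $f\in C^\infty(\R^m)$ such that \eqref{prob}, with $\bbg(\bx)=-\bx$, is well-balanced, has $\diam S=1$, and satisfies
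$$
\limsup_{j\to\infty}\dist(\bx_j,S)\ge\limsup_{j\to\infty}g_m(\bx_j)\ge\kappa\qquad\hbox{for every }\by_0>\bcero.
$$
\end{theorem}

These examples satisfy (S) and all the hypotheses of \cite{P}. We leave two points open: the exact factor in \eqref{diam}, and whether uniqueness alone suffices in Theorem \ref{main}. Outside the four cases of that theorem, a problem satisfying the hypotheses of \cite{P} is still covered by items (1) and (4) of Theorem \ref{rates}.

The iteration \eqref{alg} is the exponential method of multipliers of Kort and Bertsekas \cite{KB}, with each penalty parameter set equal to its multiplier. Tseng and Bertsekas \cite{TB} proved convergence of the multipliers, and asymptotic optimality of primal averages, for a common penalty parameter bounded away from zero. Here the parameters differ and may tend to zero, so their theorem does not apply, but we borrow their dual viewpoint and the use of averages. Laude \cite{L} gives a recent ergodic analysis of a proximal variant. Optimality of the cluster points of unaveraged iterates has been obtained under strict complementarity (see \cite{I}), and for other families of multiplier methods \cite{ATB,CMQ}.

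The continuous model of \eqref{alg} is the Hessian gradient flow of the logarithmic barrier \cite{ABB}. For the proximal method of that barrier, De Marchi, Malitsky and Taylor \cite{DMT} prove an $O((\log j)/j)$ rate in value when a minimizer exists, and show that it cannot be improved in general. The bound on $h_j$ in item (4) is the analogue for \eqref{alg}. Our logarithm-free bounds concern a different recursion and are asymptotic for a fixed problem. Lemma \ref{loj} is a scaled \L ojasiewicz inequality, proved by the classical curve selection argument; related scaled inequalities for bounded Bregman iterates appear in \cite{CFS}. Building smooth convex counterexamples from nested convex sets is an idea found in Bolte and Pauwels \cite{BP}.

\section{A dual perspective on the fixed point iteration}
Through Section \ref{secconv} we assume that $S$ is nonempty and bounded. This holds if the problem is feasible and $L(\cdot,\by)$ is coercive, because $f\ge L-m$ on the feasible set. The next lemma gives the converse.

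\begin{lemma}\label{coer}
The sets $S_\epsilon$ are compact, and tend to $S$ in the Hausdorff distance as $\epsilon\downarrow0$. For every $\by>\bcero$, the function $L(\cdot,\by)$ is coercive.
\end{lemma}
\begin{proof}
The convex function
\begin{equation}\label{merit}
P=\max\{f-f^*,g_1,\dots,g_m\}
\end{equation}
is nonnegative, and its zero set $S$ is nonempty and bounded. Hence $P(\bx)\ge\mu|\bx|-C$ for some $\mu>0$. Since $S_\epsilon=\{P\le\epsilon\}$, the first assertion follows. At each point, either $L\ge f^*+P$ or $L\ge f+\exp(P\min_ky^{(k)})$. Both lower bounds are coercive, as $f$ has an affine minorant.
\end{proof}

The function $h$ is convex and lower semicontinuous. If $\bx$ minimizes $\ell(\cdot,\by)$, then
\begin{equation}\label{sub}
h(\bz)\ge f^*-\ell(\bx,\bz)=h(\by)-\bbg(\bx)\cdot(\bz-\by)\qquad(\bz\ge\bcero).
\end{equation}

\begin{lemma}\label{basic}
For $j\ge1$, the point $\bx_j$ minimizes $\ell(\cdot,\by_j)$, and
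\begin{equation}\label{val}
f(\bx_j)-f^*=-h_j-\sum_kr_j^{(k)}e^{r_j^{(k)}}\le-h_j-\sum_kr_j^{(k)}.
\end{equation}
For $j\ge2$,
\begin{equation}\label{desc}
h_{j-1}-h_j\ge\sum_kr_j^{(k)}\big(e^{r_j^{(k)}}-1\big)\ge\tau_j^2e^{-\tau_j}.
\end{equation}
Moreover, $\sum_j\tau_j^2<\infty$.
\end{lemma}
\begin{proof}
By the chain rule, the convex functions $L(\cdot,\by_{j-1})$ and $\ell(\cdot,\by_j)$ have the same one-sided directional derivatives at $\bx_j$. So $\bx_j$ minimizes both, $h_j$ is finite, and \eqref{val} follows from $re^r\ge r$. Inequality \eqref{sub} at $(\bx_j,\by_j)$, with $\bz=\by_{j-1}$, gives \eqref{desc}. The middle term of \eqref{desc} is therefore summable. Since $r(e^r-1)$ is bounded away from zero outside any neighborhood of $0$, we get $\tau_j\to0$, and then $\sum_j\tau_j^2<\infty$.
\end{proof}

It is convenient to use the reciprocals $u_j^{(k)}=1/y_j^{(k)}$, for which
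\begin{equation}\label{recip}
u_j^{(k)}=u_{j-1}^{(k)}e^{-r_j^{(k)}},\qquad g_k(\bx_j)=u_{j-1}^{(k)}r_j^{(k)}.
\end{equation}
To first order in $\br_j$, this says that $\bu_j-\bu_{j-1}=-\bbg(\bx_j)$. Thus $\bu_j$ records the accumulated slack of the constraints. Our strategy is to bound the current violation of each constraint by a multiple of its average slack.

We first relate the hypothesis of \cite{P} to ours.

\begin{proposition}\label{wb}
A well-balanced problem satisfies {\rm(M)}.
\end{proposition}
\begin{proof}
Let $E$ be the set of those $k$ for which $g_k$ vanishes on the feasible set. By convexity there is a feasible $\hat\bx$ with $g_k(\hat\bx)<0$ for all $k\notin E$. Fix a large $M$, and take $y^{(k)}=M$ for $k\in E$ and $y^{(k)}=T\ge M$ otherwise. Let $\bx$ be a feasible minimizer of $L(\cdot,\by)$, and let $\bz$ be the update \eqref{alg} of $\by$. Then $z^{(k)}=M$ for $k\in E$. By the definition of $h$, and by \eqref{val} with $f(\bx)\ge f^*$,
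$$
f^*-f(\hat\bx)+\sum_{k\notin E}z^{(k)}|g_k(\hat\bx)|\le h(\bz)\le\sum_{k\notin E}\frac{z^{(k)}}T\log\frac T{z^{(k)}}\le\frac me.
$$
Hence $\bz$ stays bounded as $T\to\infty$, and the second inequality then gives $h(\bz)\to0$. Any cluster point of $\bz$ is a multiplier.
\end{proof}

\section{Some preliminary estimates}
No constraint qualification is used in this section. Define $w_0=1$ and
\begin{equation}\label{avg}
w_j=\frac{w_{j-1}}{\max_k\big(r_j^{(k)}+e^{-r_j^{(k)}}\big)},\qquad W_n=\sum_{j=1}^nw_j,\qquad\overline\bx_n=\frac1{W_n}\sum_{j=1}^nw_j\bx_j.
\end{equation}
The maximum lies between $1$ and $1+C\tau_j^2$. By Lemma \ref{basic}, $w_j$ decreases to a positive limit. In particular, $W_n\ge nw_n$ and $W_n/(nw_n)\to1$.

\begin{proposition}\label{erg}
For $n\ge2$,
\begin{equation}\label{ergest}
g_k(\overline\bx_n)\le\frac{u_0^{(k)}-w_nu_n^{(k)}}{W_n}\le\frac Cn,\qquad f(\overline\bx_n)+h_n\le f^*+C\frac{\log n}n.
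\end{equation}
\end{proposition}
\begin{proof}
By \eqref{recip} and the choice of the weights,
$$
w_j\big(g_k(\bx_j)+u_j^{(k)}\big)=w_j\big(r_j^{(k)}+e^{-r_j^{(k)}}\big)u_{j-1}^{(k)}\le w_{j-1}u_{j-1}^{(k)}.
$$
Summation and convexity give the bound on $g_k(\overline\bx_n)$. By \eqref{val}, $f(\bx_j)$ is bounded above. So all the $\overline\bx_n$ lie in one compact set $S_C$, on which $g_k$ is bounded below. The bound just proved then yields $u_n^{(k)}\le Cn$, whence
$$
-\sum_{j=1}^ir_j^{(k)}=\log\frac{u_i^{(k)}}{u_0^{(k)}}\le C\log n\qquad(1\le i\le n).
$$
The weights are positive and nonincreasing, so summation by parts gives $-\sum_{j\le n}w_jr_j^{(k)}\le C\log n$. Now average \eqref{val}, using the convexity of $f$ and $h_j\ge h_n$.
\end{proof}

The next step passes from the average to the last iterate.

\begin{proposition}\label{extra}
There are numbers $K_n=(1+o(1))n\tau_n$ and $\epsilon_n=C(\log n)/n$ such that, for $n\ge2$,
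$$
\overline\bx_n\in S_{\epsilon_n},\qquad\dist(\bx_n,S_{\epsilon_n})\le K_n\diam S_{\epsilon_n}.
$$
\end{proposition}
\begin{proof}
Put
$$
K_n=\tau_ne^{\tau_n}\frac{W_n}{w_n},\qquad\bq_n=\frac{\bx_n+K_n\overline\bx_n}{1+K_n}.
$$
By \eqref{recip}, $g_k(\bx_n)\le u_n^{(k)}\tau_ne^{\tau_n}=K_nw_nu_n^{(k)}/W_n$. This is canceled by the negative term in \eqref{ergest}, and convexity gives $g_k(\bq_n)\le u_0^{(k)}/W_n$. By \eqref{val}, $f(\bx_n)-f^*\le\sqrt m\,\tau_n\le\sqrt m\,K_n/n$, so that
$$
f(\bq_n)-f^*\le\frac{\sqrt m}n+C\frac{\log n}n.
$$
Thus both $\overline\bx_n$ and $\bq_n$ lie in $S_{\epsilon_n}$, for a suitable constant. Finally, $\bx_n-\bq_n=K_n(\bq_n-\overline\bx_n)$.
\end{proof}

We now need a bound on $n\tau_n$ for every large $n$. The point is that the residual can only grow slowly. A large residual must therefore be preceded by a large decrease of the gap.

\begin{proposition}\label{slow}
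Fix $\theta\in(0,1)$ and $\lambda>1$. For all large $n$,
\begin{equation}\label{resgap}
\tau_n\le\lambda h_{\lfloor\theta n\rfloor}+\frac{\tau_n}{1+(1-\theta)n\tau_n}.
\end{equation}
In particular, for all large $n$,
\begin{equation}\label{crude}
\tau_n\le2h_{\lfloor n/2\rfloor}+2/n.
\end{equation}
\end{proposition}
\begin{proof}
Suppose that $0<\tau_{j+1}\le1/2$, and put $v^{(k)}=\exp(r_{j+1}^{(k)})-1$. Two applications of \eqref{sub} give
$$
\bbg(\bx_{j+1})\cdot(\by_{j+1}-\by_j)\le h_j-h_{j+1}\le\bbg(\bx_j)\cdot(\by_{j+1}-\by_j).
$$
By \eqref{alg}, this implies
\begin{equation}\label{mono}
0<\br_{j+1}\cdot\bv\le\sum_kr_j^{(k)}e^{r_j^{(k)}}v^{(k)}\le\tau_je^{\tau_j}|\bv|.
\end{equation}
Since $|\bv-\br_{j+1}|\le\tau_{j+1}^2$, the projection of $\br_{j+1}$ on the line spanned by $\bv$ has squared length at least $\tau_{j+1}^2-\tau_{j+1}^4$. Therefore $\tau_{j+1}(1-\tau_{j+1}^2)^{1/2}\le\tau_je^{\tau_j}$. It follows that $\tau_j>0$ and
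\begin{equation}\label{inverse}
\frac1{\tau_j}-1\le\frac{e^{-\tau_j}}{\tau_j}\le\frac{(1-\tau_{j+1}^2)^{-1/2}}{\tau_{j+1}}\le\frac1{\tau_{j+1}}+\tau_{j+1}.
\end{equation}

To prove \eqref{resgap} we may assume $\tau_n>0$. Put $i=\lfloor\theta n\rfloor$ and $\mu=\lambda^{1/3}$. For large $n$, backward induction with \eqref{inverse} gives $1/\tau_j\le\mu(1/\tau_n+n-j)$ for $i<j\le n$. In the same range, \eqref{desc} gives $h_{j-1}-h_j\ge\tau_j^2/\mu$. Hence
$$
\lambda h_i\ge\sum_{l=0}^{n-i-1}\frac1{(1/\tau_n+l)^2}\ge\int_0^{(1-\theta)n}\frac{ds}{(1/\tau_n+s)^2}=\tau_n-\frac{\tau_n}{1+(1-\theta)n\tau_n}.
$$
The choice $\theta=1/2$, $\lambda=2$ gives \eqref{crude}.
\end{proof}

\section{The convergence theorems}\label{secconv}
Conditions (S) and (A) are used only to bound the gap by the residual. We write $\circ$ for the componentwise product, and note that $|\by_j\circ\bbg(\bx_j)|\le\tau_je^{\tau_j}$.

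\begin{lemma}\label{slater}
Under {\rm(S)}, $h_j\le\sqrt m\,\tau_je^{\tau_j}$ for all large $j$.
\end{lemma}
\begin{proof}
Let $\bz_j$ minimize $\buno\cdot\bz$ over the nonempty compact set $\{\bz:\bcero\le\bz\le\by_j,\ h(\bz)\le h_j\}$. We claim that $(\bz_j)$ is bounded. Otherwise, along a subsequence, $|\bz_j|\to\infty$ and $\bz_j/|\bz_j|\to\bd\ge\bcero$. From $\ell(\bx,\bz_j)\ge f^*-h_1$ we get $\bd\cdot\bbg\ge0$ on $\R^N$. Evaluation at the point given by (S) shows that $\bd\cdot\bbg$ vanishes there, and that $d^{(k)}=0$ for every non-affine $g_k$. Thus $\bd\cdot\bbg$ is affine, nonnegative, and has a zero, so it vanishes identically. For large $j$ in the subsequence, $\bz_j-\bd\ge\bcero$ and $h(\bz_j-\bd)=h(\bz_j)$. This contradicts the choice of $\bz_j$.

Next, for every large $j$ there is a multiplier $\bz\le2\by_j$. If this failed along a subsequence, we could assume $\bz_j\to\bz$ along it. Now $h_j\to0$: the averages $\overline\bx_n$ are bounded, their cluster points are feasible, and so $\liminf f(\overline\bx_n)\ge f^*$ in \eqref{ergest}. Hence $h(\bz)=0$ by lower semicontinuity, while $\bz\le2\bz_j\le2\by_j$ eventually, a contradiction.

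For such a multiplier, $|z^{(k)}/y_j^{(k)}-1|\le1$ for all $k$. By \eqref{sub},
$$
h_j\le\bbg(\bx_j)\cdot(\bz-\by_j)\le\sqrt m\,|\by_j\circ\bbg(\bx_j)|,
$$
which is the assertion.
\end{proof}

For (A) we use three standard facts \cite{BCR,vdD}. Sets defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. Finally, by Puiseux expansion, a positive semialgebraic function $\varphi$ on $(0,1)$ is $C^1$ near $0$, and there are $c>0$ and $a\in\mathbb Q$ with $\varphi(\sigma)\sim c\sigma^a$ and $\sigma\varphi'(\sigma)/\varphi(\sigma)\to a$ as $\sigma\downarrow0$.

\begin{lemma}\label{loj}
Under {\rm(A)}, there is $\sigma\in(0,1)$ such that $\sigma h(\by)\le|\by\circ\bbg(\bx)|$ whenever $\by>\bcero$, $h(\by)\le\sigma$, and $\bx$ minimizes $\ell(\cdot,\by)$.
\end{lemma}
\begin{proof}
Otherwise, select semialgebraically a violating pair $(\bx(\sigma),\by(\sigma))$ for each $\sigma\in(0,1)$. This curve need not be bounded. The function $\varphi(\sigma)=h(\by(\sigma))$ satisfies $0<\varphi(\sigma)\le\sigma$, so $\sigma\varphi'/\varphi$ tends to a limit $a\ge1$. By \eqref{sub}, the function $s\mapsto\varphi(s)+\bbg(\bx(\sigma))\cdot\by(s)$ has a minimum at $s=\sigma$. Thus $\varphi'(\sigma)=-\bbg(\bx(\sigma))\cdot\by'(\sigma)$ for small $\sigma$. Each quotient $\sigma(y^{(k)})'/y^{(k)}$ is bounded near $0$. Therefore
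$$
\sigma|\varphi'(\sigma)|\le C|\by(\sigma)\circ\bbg(\bx(\sigma))|\le C\sigma\varphi(\sigma),
$$
which forces $a=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
(1) The algorithm is well defined by Lemma \ref{coer}. That lemma and Proposition \ref{extra} give $\dist(\overline\bx_j,S)\to0$, so $f(\overline\bx_j)\to f^*$. Then $h_j\downarrow0$ by \eqref{desc} and \eqref{ergest}. Lemma \ref{basic} gives $\tau_j\to0$ and
\begin{equation}\label{fval}
|f(\bx_j)-f^*|\le h_j+\sqrt m\,\tau_je^{\tau_j}\to0.
\end{equation}

(2) Fix $0<c<1/m$. By \eqref{desc} and Lemma \ref{slater}, $h_{j-1}\ge h_j+ch_j^2$ for large $j$. Unless $h_j$ is eventually zero, this gives
$$
\frac1{h_j}-\frac1{h_{j-1}}\ge\frac c{1+ch_j}\longrightarrow c.
$$
In either case, letting $c\uparrow1/m$, we obtain $\limsup jh_j\le m$. By \eqref{crude}, $R=\limsup j\tau_j$ is finite. Multiplying \eqref{resgap} by $n$, and letting $n\to\infty$ and then $\lambda\downarrow1$, we find
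$$
R\le\frac m\theta+\frac R{1+(1-\theta)R}\qquad(0<\theta<1).
$$
If $R>\sqrt m$, we may take $\theta=\frac{(1+R)\sqrt m}{R(1+\sqrt m)}$. The right-hand side becomes $R(1+\sqrt m)^2/(1+R)$, so $1+R\le(1+\sqrt m)^2$. Thus $R\le m+2\sqrt m$ in all cases. The other assertions follow from \eqref{fval}, Proposition \ref{extra} and Lemma \ref{coer}.

(3) Use Lemma \ref{loj} in place of Lemma \ref{slater}, and $\sigma^{-2}$ in place of $m$.

(4) If $\bz$ is a multiplier, then $f^*\le\ell(\overline\bx_j,\bz)\le f(\overline\bx_j)+C/j$. So \eqref{ergest} gives $h_j\le C(\log j)/j$. Now apply \eqref{crude}, \eqref{fval} and Proposition \ref{extra}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that $f$ is strictly convex, and fix $\delta>0$. The function
$$
\Delta(\bq)=\tfrac12f(\bq)+\tfrac12f(\bx^*)-f\big(\tfrac12(\bq+\bx^*)\big)
$$
has a positive minimum on the sphere $|\bq-\bx^*|=\delta$. If $|\bx_j-\bx^*|\ge\delta$, let $\bq$ be the point of that sphere on the segment $[\bx^*,\bx_j]$. We have $\ell(\cdot,\by_j)\le f^*$ at both ends of the segment, hence at $\bq$. Therefore
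$$
f^*-h_j\le\ell\big(\tfrac12(\bq+\bx^*),\by_j\big)\le f^*-\Delta(\bq).
$$
Since $h_j\to0$, this happens for only finitely many $j$.

Cases (2) and (3) follow from \eqref{diam} and its version under (A), since $\diam S=0$.

In case (4), the function $P$ in \eqref{merit} is continuous, subanalytic, and vanishes only at $\bx^*$. The \L ojasiewicz inequality \cite[Theorem 6.4]{BM} gives $a>0$ such that $|\bx-\bx^*|\le CP(\bx)^a$ on a closed ball containing $S_1$. Hence $\diam S_\epsilon\le C\epsilon^a$ for $\epsilon\le1$. By Theorem \ref{rates}(4), $|\bx_j-\bx^*|\le C\epsilon_j^a\log j\to0$.
\end{proof}

To see that the constant $m$ is attained, take $f(\bx)=|\bx|^2$ and $\bbg(\bx)=\bx-\buno$ in $\R^m$. Then $\bx_j\to\bcero$, and \eqref{recip} gives $\bu_j-\bu_{j-1}\to\buno$, so $j\by_j\to\buno$. Since $h_j\ge-\ell(\bcero,\by_j)=\buno\cdot\by_j$, we conclude that $jh_j\to m$.

\section{The case of multiple minimizers}
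With one constraint, and $S$ nonempty and bounded, the iterates always approach $S$. Indeed, the first two inequalities in \eqref{mono} only require $\br_{j+1}\ne\bcero$, and they show that $g_1(\bx_{j+1})>0$ implies $g_1(\bx_j)>0$. So either the iterates are eventually feasible, or $y_j$ increases and $g_1(\bx_j)=r_j/y_{j-1}\to0$. In both cases $P(\bx_j)\to0$.

We now prove Theorem \ref{sharp}. Let $N=m\ge2$ and $\bbg(\bx)=-\bx$. Let $\mathcal F$ be the class of nonnegative convex $C^\infty$ functions which vanish at $\bcero$ and whose derivatives of each positive order are bounded. For a cost $f\in\mathcal F$ with bounded zero set, we have $f^*=0$, the gap $h$ is the convex conjugate of $f$, and
\begin{equation}\label{conj}
\by_j=\nabla f(\bx_j),\qquad h_j=\by_j\cdot\bx_j-f(\bx_j),\qquad u_j^{(k)}=u_{j-1}^{(k)}\exp\big(y_{j-1}^{(k)}x_j^{(k)}\big).
\end{equation}
For small multipliers, this recursion is close to the flow $\bU'\in\partial h(1/\bU)$, with reciprocals taken componentwise. We first build a piecewise affine model in which the flow makes one large infeasible excursion. We then insert smoothed copies of it at infinitely many scales.

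\begin{definition}
Consider affine functions $A_i(\bz)=\bs_i\cdot\bz-\phi_i$, $0\le i\le p$, and times $0<T_0<\dots<T_{p+1}$. Let $\bU$ be the continuous path with $\bU(t)=t\bs_0$ on $[0,T_1]$ and $\bU'=\bs_i$ on $(T_i,T_{i+1})$. These data form an \emph{itinerary} if $\bU(t)>\bcero$ for $t>0$ and, with $\bY=1/\bU$:
\begin{itemize}
\item[(I1)] $\bs_0=\buno$, and $\bs_i\le\buno$, $\phi_i\ge0$ for all $i$;
\item[(I2)] for $t\in[T_0,T_{p+1}]$, the number $H(t)=\max_iA_i(\bY(t))$ exceeds $Y^{(m)}(t)$, and it equals $A_i(\bY(t))$ exactly when $t\in[T_i,T_{i+1}]$;
\item[(I3)] for $1\le i\le p$, the vectors $\bv=\bY(T_i)\circ\bs_{i-1}$ and $\bv'=\bY(T_i)\circ\bs_i$ satisfy $\bv\cdot\bv'>|\bv'|^2$.
\end{itemize}
\end{definition}

\begin{lemma}\label{itin}
For $\kappa$ as in Theorem \ref{sharp}, there is an itinerary with $s_p^{(m)}<-\kappa$.
\end{lemma}
\begin{proof}
One long leg will prepare the vector $t\,\bY\circ\bU'$, and many short legs will rotate it.

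\emph{Step 1: the rotation.} If $m\ge3$, fix $R\in(\kappa,m-2)$. Let the components $1$, $2$, $m$ of $\brho(\theta)$ be
$$
\frac{2-R}3-\frac{2(R+1)}3e^{-\nu\theta}\cos(\theta+\omega),\qquad\omega=0,\ \frac{2\pi}3,\ -\frac{2\pi}3,
$$
respectively, and let the other components be $1$. Then $\brho(0)=(-R,1,\dots,1)$ and $\buno\cdot\brho(\theta)=m-1-R>1$. For $\nu=0$ and $\theta=2\pi/3$, the last component is $-R$.

If $m=2$, let
$$
\brho(\theta)=\sqrt2\,e^{-\nu\theta}\big(\cos(\theta-\pi/4),\cos(\theta+\pi/4)\big).
$$
Then $\brho(0)=(1,1)$ and $\buno\cdot\brho(\theta)=2e^{-\nu\theta}\cos\theta$. For $\nu=0$ and $\theta=\pi/3$, the last component is $(1-\sqrt3)/2<-1/3$.

Choose $\theta_1$ slightly below $2\pi/3$ if $m\ge3$, and slightly below $\pi/3$ if $m=2$. Then choose $\nu>0$ small, and finally $p$ large. With $\gamma=\theta_1/(p-1)$, the vectors $\brho_i=\brho((i-1)\gamma)$, $1\le i\le p$, satisfy
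\begin{gather}
\brho_{i-1}\cdot\brho_i>|\brho_i|^2\qquad(2\le i\le p),\label{chain}\\
\rho_i^{(k)}\ge\rho_1^{(k)}\ \ (k<m),\qquad1<\buno\cdot\brho_p\le\buno\cdot\brho_i\le\buno\cdot\brho_1,\qquad\rho_1^{(m)}=1,\quad\rho_p^{(m)}<-\kappa.\label{cone}
\end{gather}
Indeed, $\brho(\theta)$ is a constant vector plus a logarithmic spiral in a plane orthogonal to that vector. So \eqref{chain} amounts to $\cos\gamma>e^{-\nu\gamma}$, which holds for small $\gamma$. The nontrivial case of the first inequality in \eqref{cone} says that $e^{-\nu\theta}\cos(\theta-\pi/3)$, or $e^{-\nu\theta}\cos(\theta-\pi/4)$ if $m=2$, is at least its value at $0$ on $[0,\theta_1]$. By log-concavity it suffices to check this at $\theta_1$, where it holds for small $\nu$. Note that \eqref{chain} makes $|\brho_i|$ strictly decreasing.

\emph{Step 2: the long leg.} Choose $\beta\in(0,1)$ with $\beta|\brho_1|<1$ and, if $m\ge3$, with $R<(1-\beta)(m-2)$. For small $\alpha>0$, set $\bs_0=\buno$, $T_1=1$, $T_2=T$, where
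$$
\bs_1=(-\alpha,\beta,\dots,\beta,1),\quad T=\frac{R(1+\alpha)}{\alpha(1+R)}\quad(m\ge3);\qquad\bs_1=(\beta,1),\quad T=\frac1\alpha\quad(m=2).
$$
Then $\buno\cdot\bs_1>|\bs_1|^2$, which is (I3) at $T_1$. The path $\bU(t)=\buno+(t-1)\bs_1$ is positive on $[1,T]$, since for $m\ge3$ we have $U^{(1)}(T)=(1+\alpha)/(1+R)$.

As $\alpha\to0$, the vector $T\,\bY(T)\circ\bs_1$ tends to $\brho_1$, and its last component is always $1$. Translating all the $\brho_i$ by one small vector, we may assume that $\brho_1=T\,\bY(T)\circ\bs_1$, while keeping \eqref{chain} and \eqref{cone}. Define
$$
\bs_i=\brho_i\circ\bU(T)/T\qquad(2\le i\le p).
$$
For $k<m$, the quotient $U^{(k)}(T)/T$ tends to $0$ or $\beta$, so $s_i^{(k)}<1$ for small $\alpha$. Also $s_i^{(m)}=\rho_i^{(m)}\le1$ by \eqref{cone}, and $s_p^{(m)}<-\kappa$.

Define $\phi_1$ by $A_1(\bY(T))=\buno\cdot\brho_p/T$, and $\phi_0$ by $A_0(\buno)=A_1(\buno)$. Then $\phi_0\ge\phi_1\ge0$. On $[1,T]$, the function $A_1(\bY)-Y^{(m)}$ has derivative $-\sum_{k<m}(s_1^{(k)}Y^{(k)})^2$. It is positive at $T$, hence throughout. The function
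$$
(A_0-A_1)(\bY(t))=(\buno-\bs_1)\cdot(\bY(t)-\buno)
$$
is convex on $[1,T]$ and vanishes at $1$. It is negative at $T$: this is clear for $m=2$, and for $m\ge3$ its value tends to $R-(1-\beta)(m-2)$ as $\alpha\to0$. So it is negative on $(1,T]$, and it is positive for $t<1$. Fix $\alpha$ accordingly. For $T_0<1$ close to $1$, the functions $A_0,A_1$ and the times $T_0,T_1,T_2$ form an itinerary.

For $l\ge2$ put $\Psi_l(t)=H(t)-\bs_l\cdot\bY(t)$. Let $1\le t<T$ and $\xi_k=Y^{(k)}(t)/Y^{(k)}(T)$. Then $\xi_m=T/t>1$. For $k<m$ we have $\xi_k<\xi_m$, because $U^{(k)}(t)/t$ is strictly decreasing. By \eqref{cone} and $\brho_l\ne\brho_1$,
$$
T\big(\Psi_l(t)-\Psi_l(T)\big)=\sum_{k<m}\big(\rho_l^{(k)}-\rho_1^{(k)}\big)(\xi_m-\xi_k)+(\xi_m-1)\,\buno\cdot(\brho_1-\brho_l)>0.
$$
Also $T\Psi_l(T)=\buno\cdot(\brho_p-\brho_l)\le0$. Moving $T_0$ closer to $1$ if necessary, we obtain, for $i=2$,
\begin{equation}\label{adm}
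\Psi_l(T_i)\le0,\qquad\Psi_l(t)>\Psi_l(T_i)\qquad(T_0\le t<T_i,\ \ i\le l\le p).
\end{equation}

\emph{Step 3: the short legs.} Let $2\le i\le p$. Suppose that $A_0,\dots,A_{i-1}$ form an itinerary ending at $T_i$, that \eqref{adm} holds, and that the vectors $\bv_l(t)=\bY(t)\circ\bs_l$, $l\ge1$, satisfy the inequalities \eqref{chain} at $t=T_i$. All this is true for $i=2$.

Put $\phi_i=-\Psi_i(T_i)\ge0$. By \eqref{adm}, $A_i(\bY)<H$ on $[T_0,T_i)$, with equality at $T_i$. Continue $\bU$ with velocity $\bs_i$, and $H$ by $A_i(\bY)$, up to a time $T_{i+1}$ so close to $T_i$ that $\bU$ stays positive and the $\bv_l(t)$ still satisfy \eqref{chain}. On the new leg,
$$
\frac d{dt}\big[(\bs_i-\bs_l)\cdot\bY\big]=(\bv_l-\bv_i)\cdot\bv_i.
$$
For $l=i-1$ this is positive, so $A_i(\bY)>A_{i-1}(\bY)$ after $T_i$. The other inequalities in (I2) are strict at $T_i$, and persist if the leg is short. For $l>i$ the derivative is negative, since $|\bv_l|<|\bv_i|$. Thus $\Psi_l$ decreases strictly, and \eqref{adm} holds for $i+1$. This completes the induction.
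\end{proof}

Fix such an itinerary, and $B>0$ with all $\bs_i\in[-B,1]^m$. For $a\ge0$ put
$$
\bc_a=(a,\dots,a,1+a),\qquad Q_a=\{\bx:-B\bc_a\le\bx\le\bc_a\}.
$$
If $b<a$, then $Q_b$ lies in the interior of $Q_a$. Let $\chi(s)=\int_0^se^{-1/t}\,dt$ for $s>0$, and $\chi(s)=0$ otherwise. The function
$$
\Phi_a(\bx)=\sum_k\Big[\chi\big(x^{(k)}-c_a^{(k)}\big)+\chi\big(-Bc_a^{(k)}-x^{(k)}\big)\Big]
$$
belongs to $\mathcal F$. We say that $f\in\mathcal F$ is \emph{of type $a$} if it equals a positive multiple of $\Phi_a$ near $Q_a$. By convexity, its zero set is then $Q_a$. Consider the following property of a cost in $\mathcal F$ with bounded zero set.
\begin{itemize}
\item[$(P_n)$] For every $\by_0\in[1/n,n]^m$ there is $j\ge n$ with $x_j^{(m)}<-\kappa$.
\end{itemize}
Here $L(\cdot,\by)$ is strictly convex and coercive. Each iterate therefore depends continuously on $\by_0$ and on the cost, for locally uniform convergence. By compactness of $[1/n,n]^m$, property $(P_n)$ is open among these costs.

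\begin{lemma}\label{insert}
Let $f$ be of type $a>0$, and let $n\ge1$. There are $b\in(0,a/2)$ and $F\in\mathcal F$, vanishing near $Q_b$, such that $f+\epsilon F$ has property $(P_n)$ for all small $\epsilon>0$.
\end{lemma}
\begin{proof}
\emph{Step 1: the perturbation.} Write $\bc=\bc_a$. Replace $\bs_i$ by $\bc\circ\bs_i$ and $\bU$ by $\bc\circ\bU$, keeping the $\phi_i$ and the relation $\bY=1/\bU$. The values $A_i(\bY(t))$ and the products $\bY\circ\bs_i$ do not change. So (I2) and (I3) still hold, and now $\bs_0=\bc$, $\bs_i\in Q_a$ and $s_p^{(m)}<-\kappa$.

By (I2), we can choose $b\in(0,a/2)$ with $\bc_{2b}\cdot\bY<H$ on $[T_0,T_{p+1}]$. Choose $\Lambda>\max|\bY|$ on this interval, and define
\begin{gather*}
\Gamma_0(\bz)=\max\Big\{\max_{\bx\in Q_{2b}}\bx\cdot\bz,\ A_0(\bz),\dots,A_p(\bz)\Big\},\\
F_0(\bx)=\max_{|\bz|\le\Lambda}\big(\bz\cdot\bx-\Gamma_0(\bz)\big),\qquad\Gamma(\bz)=\max_{\bx\in Q_a}\big(\bz\cdot\bx-F_0(\bx)\big).
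\end{gather*}
The function $F_0$ is convex and $\Lambda$-Lipschitz. It is nonnegative because $\Gamma_0(\bcero)=0$, and it vanishes on $Q_{2b}$. For small $\delta$, its mollification $F_\delta$ lies in $\mathcal F$, is $\Lambda$-Lipschitz, and vanishes near $Q_b$. Moreover, $F_\delta\to F_0$ uniformly.

The set of maximizers defining $\Gamma(\bz)$ is $\partial\Gamma(\bz)$. For $|\bz|\le\Lambda$ we have $\Gamma(\bz)\le\Gamma_0(\bz)$, and equality follows by taking $\bx\in\partial\Gamma_0(\bz)\subset Q_a$. In particular $\bc$ is a maximizer for $\bz=\bY(T_0)$. Since $\bx\le\bc$ on $Q_a$, it is the only maximizer for every $\bz>\bY(T_0)$. Together with (I2), this describes $\Gamma$ near $\bY(t)$ for all $0<t<T_{p+1}$. It equals $\max\{A_{i-1},A_i\}$ if $t=T_i$ with $1\le i\le p$, and otherwise it is affine with gradient $\bU'(t)$.

\emph{Step 2: a scaling limit.} It suffices to show that $f+\epsilon F_\delta$ has $(P_n)$ whenever both $\epsilon$ and $\delta$ are small. Suppose not. Then there is a sequence of runs, with $\epsilon,\delta\to0$ and $\by_0\to\by_0^*>\bcero$, in which
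\begin{equation}\label{contra}
x_j^{(m)}\ge-\kappa\qquad\hbox{for all }j\ge n.
\end{equation}
All limits below are taken along this sequence.

For fixed $J$, the pair $(h_J,\bu_J)$ converges to the corresponding pair for the data $(f,\by_0^*)$. The gaps of that limiting run tend to zero by Theorem \ref{rates}(1). We can therefore let $J\to\infty$ so slowly that $h_J\to0$ and $\epsilon\bu_J\to\bcero$. The perturbed cost vanishes at $\bc_b$, so $\bc_b\cdot\by_j\le h_j\le h_J$ for $j\ge J$. Thus $\by_j\to\bcero$ uniformly in $j\ge J$. By \eqref{conj} for the perturbed cost, $f(\bx_j)\le\by_j\cdot\bx_j$, while $f$ grows at least linearly. Hence, uniformly in $j>J$,
\begin{equation}\label{incr}
\dist(\bx_j,Q_a)\to0,\qquad\bu_j-\bu_{j-1}=\bx_j+o(1).
\end{equation}

Interpolate linearly the values $\epsilon\bu_j$ at the times $\epsilon(j-J)$, $j\ge J$. These paths are uniformly Lipschitz. Along a subsequence they converge locally uniformly to a Lipschitz path $\bV$ with $\bV(0)=\bcero$. Since $\bx_j$ minimizes the Lagrangian, and $f\ge0$ vanishes on $Q_a$,
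$$
\epsilon^{-1}\by_j\cdot\bx_j-F_\delta(\bx_j)\ge\epsilon^{-1}\by_j\cdot\bx-F_\delta(\bx)\qquad(\bx\in Q_a).
$$
Passing to the limit, we find that for any choice of indices $j>J$,
\begin{equation}\label{cluster}
\epsilon(j-J)\to t,\quad\bV(t)>\bcero\quad\Longrightarrow\quad\dist\big(\bx_j,\partial\Gamma(1/\bV(t))\big)\to0.
\end{equation}
The map $\partial\Gamma$ is upper semicontinuous with compact convex values. So \eqref{incr} and \eqref{cluster} give $\bV'\in\partial\Gamma(1/\bV)$ almost everywhere on the set where $\bV>\bcero$.

\emph{Step 3: identification of the limit.} On a short initial time interval, all the components of $\epsilon\bu_j$ are less than $1/\Lambda$. For these indices,
$$
\nabla f(\bx_j)=\by_j-\epsilon\nabla F_\delta(\bx_j)>\bcero.
$$
By \eqref{incr}, $\bx_j$ lies in the region where $f$ is a multiple of $\Phi_a$. Therefore $\bx_j>\bc$, and so $\bx_j=\bc+o(1)$. It follows that $\bV(t)=t\bc=\bU(t)$ for small $t$.

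Suppose that $\bV=\bU$ on $[0,t]$, with $0<t<T_{p+1}$. If $t$ is none of $T_1,\dots,T_p$, then $\Gamma$ is affine near $\bY(t)$ with gradient $\bU'(t)$, and the equality extends past $t$. If $t=T_i$, then $\bV'$ lies in the segment $[\bs_{i-1},\bs_i]$ almost everywhere near $t$. With the notation of (I3),
$$
\frac d{dt}(A_i-A_{i-1})(1/\bV)\ge\min_{\bq\in[\bv,\bv']}(\bv-\bv')\cdot\bq-o(1)=(\bv-\bv')\cdot\bv'-o(1)>0
$$
almost everywhere near $T_i$. Thus only $A_i$ is active just after $T_i$, and again the equality extends. We conclude that $\bV=\bU$ on $[0,T_{p+1}]$.

Finally, apply \eqref{cluster} at a time in $(T_p,T_{p+1})$. It produces indices $j\to\infty$ with $\bx_j\to\bs_p$, which contradicts \eqref{contra}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Start with $f_0=\Phi_1$ and $a_0=1$. Given $f_{n-1}$ of type $a_{n-1}$, take $b$ and $F$ from Lemma \ref{insert}, and put
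$$
a_n=b,\qquad f_n=f_{n-1}+\epsilon F+\epsilon'\Phi_b.
$$
For $\epsilon>0$ small, and then $\epsilon'>0$ small, $f_n$ is of type $a_n$ and has property $(P_n)$. By openness, there is $\eta_n>0$ such that $(P_n)$ holds for every $f\in\mathcal F$ with $f\ge f_n$ and $\sup|\nabla(f-f_n)|\le\eta_n$. When choosing $\epsilon$ and $\epsilon'$, we also require the derivatives of $f_n-f_{n-1}$ of orders $1,\dots,n$ to have norm at most $2^{-n}\min\{1,\eta_1,\dots,\eta_{n-1}\}$.

The $f_n$ then increase to a function $f\in\mathcal F$ with $(P_n)$ for every $n$. It is coercive because $f\ge\Phi_1$, and its zero set is $\bigcap_nQ_{a_n}=Q_0$. Hence $S=\{0\}^{m-1}\times[0,1]$, which has diameter one. For every $\by_0>\bcero$ there are infinitely many $j$ with
$$
\dist(\bx_j,S)\ge-x_j^{(m)}=g_m(\bx_j)>\kappa.
$$
The minimizer $\bx$ of $L(\cdot,\by)$ satisfies $y^{(k)}e^{-y^{(k)}x^{(k)}}=\partial_kf(\bx)$. It is therefore feasible as soon as every $y^{(k)}$ exceeds $\sup|\nabla f|$. So the problem is well-balanced.
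\end{proof}

\end{document}
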